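# The Functions That Every Strictly Monotone or Smooth Nonlinearity Can Approximate by Superpositions with Linear Functions, without Addition

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study closed semigroups of continuous functions of a real variable that contain the linear functions but need not be linear spaces. Among those containing a nonlinear function which is strictly monotone or continuously differentiable, there is a least one. It consists of the constants and the monotone functions whose inverses continue univalently to the upper and lower half-planes. It is generated by the linear functions together with either $e^x$ or $\tanh x$.

If such a semigroup contains a continuously differentiable function which is not monotone, then it is dense in $L^p$ on every bounded interval, $1\le p<\infty$.

**Keywords**—Superposition, Semigroups of functions, Univalent functions, Narrow neural networks.

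## 1. INTRODUCTION

This work asks what remains of the following theorem when addition of functions is forbidden. As in [1], "linear" means $ax+b$, and $\mathbf C(\mathbb R)$ has the topology of uniform convergence on compact sets.

GORBAN THEOREM. *(See [1].) If a closed linear subspace of $\mathbf C(\mathbb R)$ is closed under superposition and contains the linear functions and one nonlinear function, then it is all of $\mathbf C(\mathbb R)$.*

So with addition, any nonlinear device can imitate any other. Without it, copies of a device $\sigma$ can only be connected in series. They then compute the *chains*
$$\ell_n\circ\sigma\circ\ell_{n-1}\circ\cdots\circ\sigma\circ\ell_0,\qquad \ell_i\ \text{linear},$$
and different nonlinearities have different power. The chains of $\max(x,0)$ are just truncated linear functions. The chains of $\max(x,x/2)$ approximate every monotone continuous function [2].

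Consider all nonlinear continuous $\sigma$ which are strictly monotone (possibly singular) or continuously differentiable. Which functions can be approximated by the chains of *every* one of them?

We prove that *these are exactly the constants and the monotone functions whose inverses continue univalently to both half-planes*. They include $e^x$, $\tanh x$ and $\max(x,0)$, but not $\arctan x$. Thus $\tanh$ is a weakest nonlinearity in this class: all the others can imitate it.

The closest earlier work is Loewner's [3,4]. He studied semigroups of maps between intervals that contain the Möbius group, by means of their infinitesimal transformations. The idea that holomorphic self-maps of the half-plane give a minimal enlargement of that group is his, and our last step uses his differential equation. Here neither Möbius maps nor infinitesimal transformations are given, and in the strictly monotone case there may be no point with a finite nonzero derivative. Most of the proof goes into producing these tools.

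Cross-ratios, the Schwarzian derivative and maps with univalent inverses (the Epstein class) are standard in one-dimensional dynamics [5]. Induction on the number of points to be moved was used for groups of circle homeomorphisms by Giblin and Markovic [6]. Their argument relies on inverses, which a semigroup lacks.

For neural networks, a chain is a network of width one. Cai [7] obtained $L^p$ density at width one from pairs of activation functions, such as leaky ReLU together with $|x|$. The least width for $L^p$ approximation was found for ReLU by Kim, Min and Park [8], and for a class containing all nonlinear analytic activations by Shin, Kim, Hwang and Park [9]. Both papers leave open the case of one input, one output and a nonmonotone activation. We show that width one suffices for every nonmonotone continuously differentiable activation, for example $x^2$.

## 2. SEMIGROUPS OF FUNCTIONS OF ONE VARIABLE

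For an open interval $J$, put $\mathbb C_J=(\mathbb C\setminus\mathbb R)\cup J$. Let $f\in\mathbf C(\mathbb R)$ be nondecreasing and nonconstant, and let $J$ be the interior of $f(\mathbb R)$. Suppose there is an injective holomorphic function $h$ on $\mathbb C_J$, real on $J$, with
$$f(h(y))=y,\qquad y\in J.$$
Then $f=h^{-1}$ on $I=h(J)$, and $f$ is constant on each side of $I$. Denote by $\mathbf U$ the set of all such $f$, their negatives, and the constants.

The set $\mathbf U$ contains the linear functions, $e^x$, $\tanh x$ and $\max(x,0)$. It also contains every real Möbius function, restricted to a compact interval without its pole and continued by constants.

For $x_0<x_1<x_2<x_3$, define the *cross-ratio*
$$D(x)=\frac{(x_2-x_1)(x_3-x_0)}{(x_1-x_0)(x_3-x_2)}.$$
Functions act on tuples coordinatewise. Writing $f[u,w]=(f(w)-f(u))/(w-u)$, we have
$$\frac{D(f(x))}{D(x)}=\frac{f[x_1,x_2]\,f[x_0,x_3]}{f[x_0,x_1]\,f[x_2,x_3]}.\tag{1}$$
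Call $\sigma\in\mathbf C(\mathbb R)$ *admissible* if $D(\sigma(x))>D(x)$ for some quadruple $x$ lying in an open interval where $\sigma$ is strictly monotone.

THEOREM 1. *The set $\mathbf U$ is a closed semigroup. It is contained in every closed semigroup $\mathbf E\subseteq\mathbf C(\mathbb R)$ that contains the linear functions and an admissible function. Every nonlinear continuous function which is strictly monotone or continuously differentiable is admissible.*

Lemmas 1 and 2 give the first and last assertions. Lemmas 3–9 give the inclusion.

LEMMA 1. *$\mathbf U$ is a closed semigroup.*

PROOF. The function $h$ is injective and commutes with complex conjugation, so it takes nonreal points to nonreal points. Let $f_1,f_2\in\mathbf U$ be nondecreasing and nonconstant. If $J_1\cap I_2$ is empty, then $f_2\circ f_1$ is constant. Otherwise $h_1\circ h_2$ serves for it on $\mathbb C_J$, where $J=f_2(J_1\cap I_2)$. Signs cause no difficulty, since $\mathbf U$ is invariant under $f(x)\mapsto-f(-x)$.

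Let nondecreasing $f_n\in\mathbf U$ converge to a nonconstant $f$, and let $J'$ be an open interval with compact closure in $J$. For some $N$ and all large $n$, the function $h_n$ maps $\mathbb C_{J'}$ into $\mathbb C_{(-N,N)}$. By Montel's theorem, a subsequence converges to a holomorphic $h$ on $\mathbb C_J$. Since $f(h(y))=y$ on $J$, this limit is not constant. It is therefore injective, by Hurwitz's theorem. ∎

LEMMA 2. *A nonlinear $\sigma\in\mathbf C(\mathbb R)$ which is strictly monotone or continuously differentiable is admissible.*

PROOF. Changes of sign of the argument or the value do not affect admissibility. Let $\sigma$ be strictly increasing and not admissible. Then
$$\frac{\sigma(x_2)-\sigma(x_1)}{\sigma(x_3)-\sigma(x_2)}\le D(\sigma(x))\le D(x)\longrightarrow\frac{x_2-x_1}{x_3-x_2}\qquad(x_0\to-\infty),$$
so $\sigma$ is convex. Letting $x_3\to+\infty$ shows in the same way that it is concave. Hence it is linear.

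If $\sigma\in C^1$ is neither constant nor strictly monotone, we may assume that $\sigma'(0)=0$ and $\sigma'>0$ on $(0,1)$. Take $x_0=0$, fix $x_2,x_3\in(0,1)$, and let $x_1\to0$. The ratio (1) tends to infinity. Finally, move $x_0$ slightly to the right. ∎

A *local map* is a strictly increasing continuous function on an open interval. A *system* is a set of local maps that contains the increasing linear functions and is closed under restriction, superposition where defined, and the *reflection* $f(x)\mapsto-f(-x)$.

A local map acts on those *configurations*
$$x\in X_k=\{(x_0,\dots,x_k):x_0<\dots<x_k\}$$
whose points lie in its domain. The closure of an orbit in $X_k$ is invariant. A system is *full* if all its orbits are dense in $X_k$, for every $k$. We write $x^j$ for the vector $(x_0^j,\dots,x_k^j)$. Flows are followed forward in time, as long as they exist.

Let $Z$ be closed in $X_k$. A vector $\nu\ne0$ is a *normal* to $Z$ at $x\in Z$ if
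$$2\nu\cdot(y-x)\le|y-x|^2\qquad\text{for all }y\in Z.\tag{2}$$
We use Bony's theorem [10]: *if a locally Lipschitz vector field $Y$ satisfies $\nu\cdot Y(x)\le0$ for all such $x$ and $\nu$, then $Z$ is invariant under the flow of $Y$.*

A local map $f$ has a *convex corner* at $c$ if there are $s,\eta,r_0>0$ such that $v(t)=f(c+t)-f(c)-st$ satisfies
$$v\ge0\ \text{ on }[-r_0,r_0],\qquad \max_{|t|\le r}v(t)\ge\eta r\quad(0<r\le r_0).$$
If $-v$ satisfies these conditions, the corner is *concave*. Reflection exchanges the two kinds. We first treat maps without corners, and then show that a corner makes a system full.

LEMMA 3. *Let a closed set $Z\subseteq X_k$ be invariant under the increasing linear functions and a local map $f$ without corners. If $f$ is not concave, then $Z$ is invariant under the flow of $x^2$. If $f$ is not convex, then $Z$ is invariant under the flow of $-x^2$.*

PROOF. By reflection it suffices to prove the first assertion. Somewhere $f$ lies strictly below a chord, so a strictly convex parabola touches it locally from below. The slope at the point of contact is positive, because $f$ is increasing. After linear changes of variables,
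$$f(t)=t+v(t),\qquad v(0)=0,\qquad v(t)\ge\kappa t^2\ \text{ near }0,$$
with $\kappa>0$. Put $\omega(r)=\max_{|t|\le r}v(t)$. Since there is no corner, $\liminf_{r\to0}\omega(r)/r=0$.

Start from a small $r$ with $\omega(r)/r$ small, and halve $r$ as long as $\omega(r/2)<\omega(r)/8$. Each halving decreases $\omega(r)/r$, and the process stops because $\omega(r)\ge\kappa r^2$. We obtain $r_n\to0$ with
$$\varepsilon_n=\omega(r_n)/r_n\to0,\qquad\omega(2r_n)\le8\omega(r_n).$$
The functions $v_n(t)=v(r_nt)/\omega(r_n)$ satisfy $0\le v_n\le8$ on $[-2,2]$, $v_n(0)=0$ and $\max_{[-1,1]}v_n=1$. The set $Z$ is invariant under $t\mapsto t+\varepsilon_nv_n(t)$.

Let $\nu$ be a normal at $x$. Linear invariance gives $\sum\nu_j=\nu\cdot x=0$. Suppose that $\nu\cdot x^2>0$. Applying (2) to $y_j=x_j+\varepsilon_nv_n(b+ax_j)/a$, we get
$$\sum_j\nu_jv_n(b+ax_j)\le C\varepsilon_n/a\tag{3}$$
whenever $a>0$ and all $b+ax_j$ lie in $(-2,2)$.

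Pass to a subsequence with a weak-$*$ limit $V\ge0$ in $L^\infty(-2,2)$. Every mollification $W$ of $V$ satisfies $\sum\nu_jW(b+ax_j)\le0$, and letting $a\to0$ gives $W''\le0$. Hence $V$ may be taken concave, and so continuous, on $(-2,2)$.

Let $t_n\to t\in(-2,2)$ and fix $i$. Put $b=t_n-ax_i$ in (3) and average over $a\in[\theta,2\theta]$. Letting $n\to\infty$ and then $\theta\to0$ gives
$$\limsup\nu_iv_n(t_n)\le-\sum_{j\ne i}\nu_jV(t)=\nu_iV(t).$$
As $\nu$ has entries of both signs, $v_n(t_n)\to V(t)$. Therefore $V(0)=0$ and $\max_{[-1,1]}V=1$, which is impossible for a nonnegative concave function. Thus $\nu\cdot x^2\le0$, and Bony's theorem applies. ∎

LEMMA 4. *Let $f$ have a convex corner, normalized so that $c=f(c)=0$, $s=1$ and $\eta\le1/2$. For every $\gamma>0$ there is $a_0>0$ with the following property. For all sufficiently small $A,B>0$, there are $a\in[a_0,\gamma]$, $s_1\in[1/2,2]$ and $u$ with $|u|\le\gamma(A+B)$ such that*
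$$f[u-aA,u]\le s_1,\qquad f[u,u+aB]\ge(1+\eta/3)s_1.$$

PROOF. Put $H=\max(A,B)$, $M=4/\eta$ and $r=\gamma H/(2M)$. Choose $|t_0|\le r$ with $f(t_0)-t_0\ge\eta r$.

If $t_0>0$, put $t=\max(t_0,\eta r/2)$ and $F=B$; then $f[0,t]\ge1+\eta$. If $t_0<0$, put $t=-t_0$ and $F=A$; then $f[-t,0]\le1-\eta$. In both cases $\eta r/2\le t\le r$. Let
$$n=\max\bigl(1,\lfloor H/(MF)\rfloor\bigr),\qquad a=t/(nF).$$
Since $H/(2M)\le nF\le H$, we have $\eta\gamma/(4M)\le a\le\gamma$.

If $n=1$, take $u=0$, with $s_1=1$ or $s_1=1-\eta$ respectively. If $n>1$, the other one of $A,B$ equals $H$, and $aH\ge Mt$. Divide $[0,t]$ or $[-t,0]$, respectively, into $n$ parts of length $aF$.

In the first case, let $u$ be the left end of the first part with slope at least $1+\eta$. Then $f(u)\le2t$ and $f(u-aA)\ge-aA$. Hence $f[u-aA,u]\le1+2/M$, and $s_1=1+\eta/2$ works.

In the second case, let $u$ be the right end of a part with slope at most $1-\eta$. Then $f(u)\le0$ and $f(u+aB)\ge aB-t$. Hence $f[u,u+aB]\ge1-1/M$, and $s_1=1-\eta$ works. ∎

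Two observations will replace differentiability. Let $g$ be a local map, $u<w$ and $\lambda=g[u,w]$.

(i) *There is $c\in[u,w)$ with $g[c,c+t]\ge\lambda$ for all small $t>0$. There is also such a point with the reverse inequality.* Take a minimum or a maximum point of $g(t)-\lambda t$.

(ii) *There are $c\in(u,w)$ and $s>\lambda/2$ such that*
$$\limsup_{t\downarrow0}g[c-t,c]\le s\le\liminf_{t\downarrow0}g[c,c+t].$$
*There is also such a pair with $0<s<2\lambda$. By reflection, the same holds with the left and right slopes exchanged.*

To see this, take $z\in(u,w)$ near $u$ in the first case and near $w$ in the second. Choose $\varphi\in C^1$ with $\varphi'$ in the required range, $\varphi[u,z]>g[u,z]$ and $\varphi[z,w]<g[z,w]$. Then $g-\varphi$ has its minimum on $[u,w]$ at an interior point $c$, and we take $s=\varphi'(c)$.

Part (a) of the next lemma collapses one gap while the other gaps stay under control. Part (b) is needed to carry the induction.

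LEMMA 5. *Let a system $\mathbf P$ contain a map with a corner. For each $m\ge0$ there is a translation-invariant set $K_m\subseteq X_m$, compact modulo translations, with these properties.*

(a) *For every $x\in X_{m+1}$ and $\alpha>0$, some $y$ in the orbit of $x$ satisfies $y_1-y_0<\alpha$ and $(y_0,y_2,\dots,y_{m+1})\in\operatorname{int}K_m$.*

(b) *For every $p\in X_m$ and $\lambda>0$, there are $g\in\mathbf P$ and $\tau>0$ such that $g(p+t)\in\operatorname{int}K_m$ for $0\le t\le\tau$, and $g[p_0,p_0+\tau]>\lambda$. The same holds with $<\lambda$.*

PROOF. For $m=0$, take $K_0=\mathbb R$ and use linear functions. Assume the lemma for $m$. A *state* is a configuration $(x_0,x_1,x_2,p_1,\dots,p_m)$ whose *base* $(x_0,p_1,\dots,p_m)$ lies in $K_m$. Write $A=x_1-x_0$ and $B=x_2-x_1$.

*Step 1: four moves.* We claim that there are $\delta,\theta>0$ and $C>2$ such that every state with $A+B\le\delta$ can be taken by $\mathbf P$ to a state with gaps $A',B'$ in each of the following ways:

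- (M1) $A'\ge2A$ and $A'+B'\ge2(A+B)$;
- (M2) $A'\le A/2$ and $A'+B'\le(A+B)/2$;
- (M3) $A'\le sA$ and $B'\ge(1+\theta)sB$;
- (M4) $A'\ge sA$ and $B'\le sB/(1+\theta)$.

In (M3) and (M4), we may choose whether $s$ lies in $[2,C]$ or in $[1/C,1/2]$.

For $p\in K_m$, property (b) and observation (i) give $g$ and $c$ such that $g$ maps a neighborhood of $p-p_0+c$ into $K_m$, and $g[c,c+t]\ge2$ for small $t>0$. By compactness, finitely many pairs $(g,c)$ suffice. Translating $x_0$ to $c$ and applying $g$ gives (M1). The move (M2) is obtained in the same way.

For (M3), take $f\in\mathbf P$ as in Lemma 4. Choose $\gamma$ so small that, for $A+B\le1$, the map $x\mapsto u+a(x-x_1)$ sends the unit neighborhood of the interval spanned by the state into $[-r_0,r_0]$. The map
$$x\mapsto f(u+a(x-x_1))$$
multiplies $A$ by at most $as_1$ and $B$ by at least $(1+\eta/3)as_1$, where $as_1\in[a_0/2,2\gamma]$. It carries the base into a fixed compact set $K'\subset X_m$.

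By (b), (ii) and compactness, there are $\rho>0$ and finitely many triples $(g,c,s_2)$, each satisfying the inequalities in (ii), with the following property. For each $q\in K'$, one of these $g$ maps the $\rho$-neighborhood of $q-q_0+c$ into $K_m$. All the numbers $s_2>0$ can be made as large, or as small, as we wish.

Translate the image of $x_1$ to $c$ and apply the appropriate $g$. Fix a small $\varepsilon>0$. For small $\delta$, the base lands in $K_m$, and the two gaps are multiplied by at most $(1+\varepsilon)s_2$ and at least $(1-\varepsilon)s_2$. This gives (M3) with $s=(1+\varepsilon)as_1s_2$. The reflected forms of Lemma 4 and (ii) give (M4).

Every move is built from translations, bounded scalings with bounded inverses, and finitely many local maps used on compact intervals. Hence the moves are *uniform*: they are defined on a neighborhood of fixed size of the interval spanned by the state, and they and their inverses have a common modulus of continuity.

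Let $\mu$ be half the least first gap of a configuration in $K_m$, with $\mu=1$ if $m=0$. Decrease $\delta$ so that $\delta\le\mu$ and every move gives $A'+B'\le\mu$. Put
$$K^*=\{(x_0,x_2,p_1,\dots,p_m):(x_0,p_1,\dots,p_m)\in K_m,\ \ \delta/2\le x_2-x_0\le\mu\}.$$
Let $K_{m+1}$ be a translation-invariant neighborhood of $K^*$ which is compact modulo translations.

*Step 2: property (a).* Consider a state with $A\le\alpha\le\delta/(2C)$ and $B=B_0<\delta/2$. Apply (M3) as long as $B<\delta/2$. Choose $s\ge2$ when the product of the previous numbers $s$ is at most $1$, and $s\le1/2$ otherwise. The product stays in $[1/C,C]$, so after $n$ moves
$$A\le C\alpha,\qquad B\ge(1+\theta)^nB_0/C.$$
Thus all the moves are allowed, and their number is bounded in terms of a lower bound for $B_0$. At the end $A\le C\alpha$, and the state with $x_1$ omitted lies in $K^*$.

Every $x\in X_{m+2}$ can be taken to such a starting state: apply (a) for $m$ to $x$ with $x_1$ omitted. This proves (a) for $m+1$.

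*Step 3: property (b).* Let $q=(x_0,x_2,p_1,\dots,p_m)\in X_{m+1}$. By (a) for $m$, some $g_0\in\mathbf P$ makes the first gap smaller than $\delta/(2C)$ and puts the base in $\operatorname{int}K_m$. Precompose $g_0$ with a small translation. By (i), we can arrange that $g_0[x_0,x_0+\alpha]\le\kappa$ for all small $\alpha$, or alternatively that it is $\ge\kappa$, where $\kappa>0$ is a constant.

Insert the point $x_1=x_0+\alpha$ and apply $g_0$. As $\alpha\to0$, the gap $A$ of the resulting state tends to $0$, and $B$ tends to a positive limit below $\delta/(2C)$. Fix a large integer $j$.

To get a small slope, apply (M2) $j$ times, and then the procedure of Step 2 with $2^{-j}\kappa\alpha$ in place of $\alpha$. The final state has $A\le C2^{-j}\kappa\alpha$.

To get a large slope, apply (M4) $n$ times, keeping the product of the numbers $s$ in $[1/C,C]$. For fixed $n$ and small $\alpha$, uniformity keeps $A$ small, so these moves are allowed. They give
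$$A\ge\kappa\alpha/C,\qquad B<(\delta/2)(1+\theta)^{-n}.$$
Now apply (M1) until $A+B\ge\delta/2$. If $n$ is chosen large and then $\alpha$ small, uniformity shows that this takes at least $j$ moves. The final state has $A\ge2^j\kappa\alpha/C$.

In both cases the composite map $g$ takes $q$ into $K^*$. After the first $j$ or $n$ moves, $B$ is bounded below independently of $\alpha$. So the total number of moves is bounded independently of $\alpha$, and the maps $g$ are equicontinuous near the points of $q$. For small $\alpha$ we therefore have $g(q+t)\in\operatorname{int}K_{m+1}$ for $0\le t\le\alpha$. Take $\tau=\alpha$. ∎

LEMMA 6. *A system $\mathbf P$ containing a map with a corner is full.*

PROOF. The inverses of the elements of $\mathbf P$ form a system $\mathbf P^{-1}$, which also contains a map with a corner. Indeed, let $f$ be normalized as in Lemma 4. Then $f^{-1}(y)\le y$ near $0$. If $|t|\le r/2$ and $f(t)\ge t+\eta r/2$, then $y=t+\eta r/2$ satisfies $|y|\le r$ and $y-f^{-1}(y)\ge\eta r/2$.

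Let $0=x_0<x_1<\dots<x_k$ and $0<u_1<w_1<\dots<u_k<w_k$. We show by induction on $k$ that some element of $\mathbf P$ fixes $0$ and sends each $x_i$ into $(u_i,w_i)$. For $k=1$ a linear function suffices.

Let $k\ge2$. By Lemma 5(a), there are $g_n\in\mathbf P$ and $h_l\in\mathbf P^{-1}$, all fixing $0$, such that
$$g_n(x_1,\dots,x_k)\to(0,z_2,\dots,z_k),\qquad h_l(u_1,w_1,\dots,u_k,w_k)\to(0,w_1^*,u_2^*,\dots,w_k^*),$$
and both limits are strictly increasing tuples. By induction, some $g\in\mathbf P$ fixes $0$ and sends $z_i$ into $(u_i^*,w_i^*)$ for $i\ge2$.

Fix $n$ so large that $g(g_n(x_1))\in(0,w_1^*)$ and $g(g_n(x_i))\in(u_i^*,w_i^*)$ for $i\ge2$. For large $l$, the map $h_l^{-1}\circ g\circ g_n\in\mathbf P$ is as required. ∎

Now let $\mathbf E$ be as in Theorem 1. Let $\mathbf P$ consist of the local maps which, on each compact subinterval of their domain, are uniform limits of functions from $\mathbf E$. This is a system, and one of its elements strictly increases a cross-ratio.

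An increasing function that is close to a given local map on a fine grid is uniformly close to it. Applying this to orbit closures gives the following fact.

$(*)$ *A local map that preserves all closed $\mathbf P$-invariant subsets of all $X_k$ belongs to $\mathbf P$.*

If $\mathbf P$ is full, it follows that $\mathbf E$ contains all monotone continuous functions, and hence $\mathbf U$. So in Lemmas 7–9 we assume that $\mathbf P$ is not full.

LEMMA 7. *$\mathbf P$ contains all Möbius local maps, $\mathbf E$ contains $\max(x,0)$, and no element of $\mathbf P$ strictly decreases a cross-ratio.*

PROOF. By Lemma 6, no element of $\mathbf P$ has a corner. A nonlinear element and its reflection supply a nonconcave and a nonconvex element. By Lemma 3, every closed invariant $Z\subseteq X_k$ is preserved by the flows $x\mapsto x/(1\mp tx)$. These and the linear functions generate the Möbius local maps, which therefore lie in $\mathbf P$.

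Put $m_c(x)=-1/(x-c)$, and define $\pi:X_k\to X_{k-1}$ by
$$\pi(x)=(m_{x_0}(x_1),\dots,m_{x_0}(x_k)).$$
If $\pi(x)$ and $\pi(x')$ differ by a translation, then $x$ and $x'$ differ by an orientation-preserving Möbius map. Its pole is outside the interval spanned by the points, since both tuples are increasing. Hence $Z=\pi^{-1}(Z')$, where $Z'$ is the set of translates of elements of $\pi(Z)$.

The set $Z'$ is invariant under increasing linear functions. It is closed, because $y\mapsto(0,-1/y_1,\dots,-1/y_k)$ is a continuous section of $\pi$ over the negative tuples. For $f\in\mathbf P$ and $c$ in its domain, $Z'$ is also invariant under
$$f_c=m_{f(c)}\circ f\circ m_c^{-1}\in\mathbf P,$$
where $f$ is restricted to the right of $c$.

With $y_j=m_{x_0}(x_j)$, we have
$$D(x_0,x_1,x_2,x_3)=\frac{y_2-y_1}{y_3-y_2}.\tag{4}$$
Since some $f\in\mathbf P$ strictly increases a cross-ratio, some $f_c$ is not convex. By Lemma 3, $Z'$ is invariant under the flow $y\mapsto y/(1+ty)$. This flow replaces $m_{x_0}$ by $m_{x_0+t}$. So within $Z$, the point $x_0$ can be moved alone to any position in $(x_0,x_1)$.

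Apply this to the orbit closure of a configuration consisting of $x_0=-N$ and a fine grid of $[0,N]$. We get uniform approximations to $\max(x,0)$ on $[-N,N]$. Hence $\max(x,0)\in\mathbf E$.

If an element of $\mathbf P$ strictly decreased a cross-ratio, the same argument would let us move $x_0$ anywhere to the left. Membership in $Z$ would then depend only on $(x_1,\dots,x_k)$, and these tuples would form a closed invariant subset of $X_{k-1}$. By induction on $k$, every nonempty $Z$ would equal $X_k$. Then $\mathbf P$ would be full. ∎

LEMMA 8. *The maps of the flow of $-x^3$ belong to $\mathbf P$.*

PROOF. Let $f\in\mathbf P$ strictly increase some cross-ratio. By Lemma 7 and (4), each $f_c$ is concave. By reflection, the corresponding function formed to the left of $c$ is convex. Hence $f$ is locally Lipschitz and has a finite positive derivative everywhere.

The expression $\log f'(x)-2\log f[c,x]$ is the logarithm of $f_c'(m_c(x))$. It is nonincreasing for $x>c$ and nondecreasing for $x<c$. Therefore $w=\log f'$ is locally Lipschitz.

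Let $S=w''-\tfrac12(w')^2$ be the Schwarzian derivative of $f$, as a distribution. If $S=0$, then $w$ is smooth and $f$ is Möbius, which is excluded. So there is a test function $\varphi\ge0$ with $\langle S,\varphi\rangle\ne0$.

For $s<t$, the slope $f[b+as,b+at]$ is the mean of $e^{w(b+ar)}$ over $r\in[s,t]$. Its logarithm is the mean of $w(b+ar)$ plus half the variance, up to $O(a^3)$. Since $w$ is locally Lipschitz, dominated convergence gives
$$\begin{aligned}\int\log f[b+as,b+at]\,\varphi(b)\,db={}&\langle w,\varphi\rangle+a\frac{s+t}{2}\langle w',\varphi\rangle+a^2\frac{s^2+st+t^2}{6}\langle w'',\varphi\rangle\\&+a^2\frac{(t-s)^2}{24}\langle(w')^2,\varphi\rangle+o(a^2).\end{aligned}$$

For $x\in X_k$ with $k\ge3$, put
$$\zeta_i(x)=\log D(x_i,\dots,x_{i+3}),\qquad\Delta_i(a,b)=\zeta_i(f(b+ax))-\zeta_i(x).$$
Then $0\le\Delta_i\le Ca$ for $b\in\operatorname{supp}\varphi$ and small $a$. In the alternating sum coming from (1), only the terms in $st$ survive. Thus
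$$\int\Delta_i(a,b)\varphi(b)\,db=-\frac{a^2}{6}\langle S,\varphi\rangle\,e_i+o(a^2),\qquad e_i=(x_{i+2}-x_i)(x_{i+3}-x_{i+1}).\tag{5}$$
In particular, $\langle S,\varphi\rangle<0$. Direct differentiation shows that $e=(e_i)$ equals $d\zeta_x(-x^3)$.

Let $\nu$ be a normal at $x$ to a closed invariant set $Z$. By Möbius invariance, $\nu$ annihilates $1,x,x^2$, which span the kernel of $d\zeta_x$. So $\nu=\Lambda\circ d\zeta_x$ for a linear functional $\Lambda$.

For small $a$, apply to $f(b+ax)$ the Möbius map that returns its first three points to $x_0,x_1,x_2$. The resulting element of $Z$ is a smooth function of $\Delta=(\Delta_i)$, equal to $x$ at $\Delta=0$. By (2),
$$\Lambda(\Delta)\le C_1|\Delta|^2\le C_2a\sum_i\Delta_i.$$
Integrate against $\varphi$, divide by $a^2$, and let $a\to0$. By (5), $\nu\cdot(-x^3)=\Lambda(e)\le0$. For $k\le2$, the Möbius maps are transitive and there is nothing to check. The lemma follows from Bony's theorem and $(*)$. ∎

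We now use two classical results. The first is Loewner's theorem in chordal form [11, Section 4.1].

*Let $\Gamma$ be a compact simple arc that starts at $\alpha\in\mathbb R$ and otherwise lies in the upper half-plane $\mathbb H$. Let $G:\mathbb H\setminus\Gamma\to\mathbb H$ be the conformal map with $G(z)-z\to0$ at infinity. Then $G$ is the time-$T$ map of $\dot z=2/(z-\xi(t))$, for some $T$ and some continuous real $\xi$. This also holds for real $z>\alpha$, whose trajectories stay to the right of $\xi(t)$.*

The second is a case of Carathéodory's kernel theorem [12, Theorem 3.1].

*Let proper simply connected plane domains decrease, and let $z_0$ be interior to their intersection. Let $\Omega$ be the component of that interior containing $z_0$. Then their Riemann maps normalized at $z_0$ converge, locally uniformly on $\Omega$, to that of $\Omega$.*

LEMMA 9. *If $f\in\mathbf U$ is nondecreasing and nonconstant, then $f|_I\in\mathbf P$.*

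PROOF. For constant $\xi$, the substitution $y=-1/(x-\xi)$ turns $\dot x=2/(x-\xi)$ into $\dot y=-2y^3$. By Lemmas 7 and 8, the maps of this flow on $(\xi,\infty)$ belong to $\mathbf P$. Approximating $\xi(t)$ by step functions, we see that every map $G$ in Loewner's theorem, restricted to $(\alpha,\infty)$, belongs to $\mathbf P$.

It is enough to approximate $f$ on a given compact subinterval of $I$. Shrinking $J$ and making a linear change, we may assume $J=(-1,1)$. The function $\psi(z)=2z/(1+z^2)$ maps the unit disc conformally onto $\mathbb C_J$.

For $r<1$, the Jordan domain $\Omega_r=h(\psi(\{|z|<r\}))$ is symmetric about $\mathbb R$. The upper half of its boundary is an arc in $\mathbb H$ joining two real points $\alpha<\beta$. Let $\Gamma$ be a proper subarc starting at $\alpha$, and let $\Gamma^*$ be its mirror image.

By Schwarz reflection, $G$ maps $\mathbb C_{(\alpha,\beta)}\setminus(\Gamma\cup\Gamma^*)$ conformally onto some $\mathbb C_{J'}$. Following $G$ by a real Möbius map, we get the conformal map onto $\mathbb C_J$ that sends $h(0)$ to $0$ with positive derivative. Its restriction to $(\alpha,\beta)$ lies in $\mathbf P$.

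As $\Gamma$ exhausts the arc, the kernel theorem shows that these maps converge on $\Omega_r$ to $\psi(r^{-1}\psi^{-1}\circ h^{-1})$. As $r\to1$, this tends to $h^{-1}=f$, uniformly on the given interval. ∎

We can now finish the proof of Theorem 1. By Lemma 7, $\mathbf E$ contains the truncation $T_{a,b}(x)=\min(b,\max(a,x))$. By Lemma 9, $f\circ T_{a,b}\in\mathbf E$ whenever $[a,b]\subset I$. These functions converge to $f$ as $[a,b]$ exhausts $I$. Hence $\mathbf U\subseteq\mathbf E$.

COROLLARY. *For $f\in\mathbf C(\mathbb R)$, the following are equivalent:*

1. *$f\in\mathbf U$;*
2. *$f$ is a limit of chains of every nonlinear continuous $\sigma$ which is strictly monotone or continuously differentiable;*
3. *$f$ is a limit of chains of $e^x$;*
4. *$f$ is a limit of chains of $\tanh x$.*

PROOF. The limits of chains of $\sigma$ form a closed semigroup, so Theorem 1 shows that 1 implies 2. Clearly 2 implies 3 and 4. Each of these implies 1, because $e^x$ and $\tanh x$ lie in the closed semigroup $\mathbf U$. ∎

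## 3. APPROXIMATION IN THE MEAN AND FUNCTIONS OF SEVERAL VARIABLES

The chains of a monotone function are monotone. For nonlinear continuously differentiable functions, this is the only obstacle to approximation in the mean.

THEOREM 2. *Let $\sigma\in C^1(\mathbb R)$ be nonmonotone. On a finite union of disjoint compact intervals, every function which is constant on each interval is a uniform limit of chains of $\sigma$. Consequently, the chains are dense in $L^p[0,1]$ for $1\le p<\infty$.*

PROOF. Let $\mathbf E$ be the closure of the set of chains. By Theorem 1, $\mathbf E\supseteq\mathbf U$. Call a function on a compact set *attainable* if it is a uniform limit there of elements of $\mathbf E$. Superpositions of attainable functions are attainable. We first prove the following.

$(**)$ *If $K$ is compact, $a<\min K$ and $y\in\mathbb R$, then the function equal to $m_a(x)=-1/(x-a)$ on $K$ and to $y$ at $a$ is attainable.*

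Changing the sign of $\sigma$ if necessary, choose $u<v<w$ with $\sigma(v)<\min(\sigma(u),\sigma(w))$. There is $d\in(v,w)$ with $\sigma'(d)>0$ and $\sigma(v)<\sigma(d)<\sigma(u)$. For small $\varepsilon>0$, choose $c_\varepsilon\in(u,v)$ with $\sigma(c_\varepsilon)=\sigma(d)+\varepsilon\sigma'(d)y$. The Möbius function
$$M_\varepsilon(x)=d-\frac{\varepsilon}{x-a+\varepsilon/(d-c_\varepsilon)}$$
agrees on $[a,\max K]$ with an element of $\mathbf U$, and $M_\varepsilon(a)=c_\varepsilon$. The function $(\sigma\circ M_\varepsilon-\sigma(d))/(\varepsilon\sigma'(d))$ equals $y$ at $a$ and tends to $m_a$ uniformly on $K$. This proves $(**)$.

Given $k\ge2$ disjoint intervals, collapse the leftmost one to a point by truncation. Use $(**)$ to move this point to the right of the images of the others. After $k$ such rounds, the intervals have become $k$ distinct points. It remains to move these points to prescribed positions.

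On a finite set, every orientation-preserving Möbius map with finite values is attainable. If the map preserves the order of the points, it agrees there with an element of $\mathbf U$. In general it shifts the order cyclically, so it suffices to attain one Möbius map that takes the leftmost point $a$ to the right end. For this, follow $(**)$ by $m_b$, where $b$ lies to the left of all the images, and let $y\to+\infty$. The limit is $m_b\circ m_a$.

Now suppose that two tuples $x,x'$ of distinct numbers differ only in the $j$th entry. Choose an orientation-preserving Möbius map $M$, finite on $x$, that makes $a=M(x_j)$ the leftmost point. Then $(**)$, with $y=(m_a\circ M)(x'_j)$, takes $M(x)$ to $(m_a\circ M)(x')$. The inverse Möbius map takes this to $x'$.

Changing one entry at a time, we reach every tuple of distinct numbers, and by closure every tuple. This proves the first assertion.

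To approximate a step function in $L^p[0,1]$, remove small neighborhoods of its jumps and apply the first assertion. Then compose with a truncation to the interval spanned by its values. ∎

A $\sigma$-*network of width* $w$ is a map $T_N\circ\sigma\circ\cdots\circ\sigma\circ T_0$. Here the $T_i$ are affine, $\sigma$ acts coordinatewise, and all intermediate dimensions are at most $w$.

THEOREM 3. *Let $\sigma$ be a nonlinear continuous function which is strictly monotone or continuously differentiable.*

1. *If $\tau\in\mathbf U$, every $\tau$-network is a locally uniform limit of $\sigma$-networks of the same width.*
2. *The $\sigma$-networks of width $n+m$ are dense in $C([0,1]^n,\mathbb R^m)$.*
3. *For $1\le p<\infty$, the least width for density in $L^p([0,1]^n,\mathbb R^m)$ is $\max(n,m)$, unless $n=m=1$ and $\sigma$ is monotone. In that case it is $2$.*

PROOF. For assertion 1, replace $\tau$ throughout each layer by one approximating chain of $\sigma$, and merge adjacent affine maps. This does not change the width.

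Now take $\tau=\max(x,0)$. For this activation, width $n+m$ gives density in the uniform norm [13], and width $\max(n,m,2)$ gives density in $L^p$ [8]. By assertion 1, both bounds hold for $\sigma$.

For every activation, $L^p$ density requires width at least $\max(n,m)$ [7]. The case $n=m=1$ follows from Theorem 2 and the fact that monotone functions are not dense in $L^p[0,1]$. ∎

## 4. DISCUSSION

With addition, all nonlinearities are equivalent. Without it, the strictly monotone and the continuously differentiable ones still have a common part, the semigroup $\mathbf U$. It is described by conformal mapping, although the question involves only continuous real functions.

This description separates functions with very similar graphs. The inverse of $\tanh$ is univalent on the slit plane, while the inverse of $\arctan$ is periodic. So chains of $\arctan$ approximate $\tanh$, but chains of $\tanh$ do not approximate $\arctan$. Nor do they approximate $\log(1+e^x)$, whose inverse is singular at $2\pi i$.

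The paper [1] ends by asking for a proof that uses neither the Weierstrass theorem nor a ring structure. Theorem 1 gives one for the Gorban theorem stated above. The averaging argument of [1, Lemma 1] supplies a smooth nonlinear function. Superposition with linear functions then supplies $\max(x,0)$ in the limit, and sums supply all continuous piecewise linear functions.

Admissibility is a sufficient condition for the inclusion $\mathbf U\subseteq\mathbf E$, and the example $\max(x,0)$ shows that some condition is needed. We have not determined all the continuous functions whose chains approximate $\mathbf U$, or all those whose chains are dense in $L^p$. The proofs also give no estimate for the length of a chain.
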